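# Optimal Scaling Laws for Cyclic Networks of Identical Subsystems near Unit Loop Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total steady-state variance of $n$ identical linear subsystems in a negative feedback cycle, with unit white noise on every state. For first-order subsystems with unit static gain and coupling strength $\mathfrak c$, this variance is $n^2/(4\mathfrak c)$. We determine how far it can be reduced when the subsystem may have any order and may depend on $n$, while the coupling has norm at most $\mathfrak c$ and the static gain keeps a unit eigenvalue. If neighbors are linked by one scalar signal, the optimum is $(1+o(1))\,n^{3/2}/(2\mathfrak c)$. For a fixed number $r$ of signals, it has order $n^{1+1/(2r)}/\mathfrak c$. With no limit on the number of signals, it has order $n\ln^3 n/\mathfrak c$.

## I. Introduction

Cyclic negative feedback is a basic model of gene regulation and of metabolic pathways, and its stability is described by the secant criterion [1], [2]. Siami and Motee [3] (see also [4]) analyzed the performance of such networks under white noise. For first-order subsystems with a common decay rate, they proved that identical subsystems minimize the squared $\mathcal H_2$-norm at a given loop gain, and that the minimum grows quadratically with the size when the loop gain is near one. The analysis was later extended to scalar fractional-order subsystems [5]. For higher-order subsystems on undirected graphs, scaling laws under given gains appear in [6]. Consensus on a ring obeys a similar quadratic law [7], which one additional controller state with size-independent gains does not improve [8]. These works do not address the best performance of a cycle over subsystems of all orders.

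In this paper, we determine that performance for identical subsystems with bounded coupling and static gain near one. As in [3], every state is disturbed and measured. The exponent turns out to be set by the number $r$ of signals passed between neighbors. It is $3/2$ for the scalar interconnection of [3], where we also find the leading constant, and $1+1/(2r)$ for every fixed $r$. The improvement stops at order $n\ln^3 n$, for which order $\ln n$ signals are necessary and sufficient. The lower bounds restrict neither the order of the subsystem nor its internal rates. The matching designs are explicit and depend on $n$.

Several ingredients are classical. Lemma 1 is a Lyapunov trace bound of the kind surveyed in [9], applied to the inverse of the state matrix. Lemma 2 is an elementary relative of the Zolotarev and Newman bounds in rational approximation [10]. We also use a standard sum rule for positive real functions. Our first design rests on the mechanism of Taylor dispersion [11], and its analysis uses a commutator Lyapunov function as in [12].

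We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The conjugate transpose is $(\cdot)^{\mathrm H}$. We set $[X,Y]=XY-YX$ and $\{X,Y\}=XY+YX$. The logarithmic measure of $E\subset(0,\infty)$ is $\mu(E)=\int_E d\delta/\delta$.

## II. Problem Formulation

For a real or complex Hurwitz matrix $A$, let
$$
\rho(A):=\int_0^\infty\|e^{At}\|_F^2\,dt .
$$
This is the steady-state value of $\mathbf E\|x\|^2$ for $\dot x=Ax+\xi$, where $\xi$ is white noise with identity covariance. It equals the trace of the solution of either $PA+A^{\mathrm H}P=-I$ or $A\Sigma+\Sigma A^{\mathrm H}=-I$. We use the standard fact that, for $t>0$,
$$
P\succ0,\quad PA+A^{\mathrm H}P\preceq -tI\quad\Longrightarrow\quad A\text{ is Hurwitz and }\rho(A)\le \mathbf{Tr}(P)/t. \tag{1}
$$

Consider $n\ge2$ identical real subsystems
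$$
\mathcal S_l:\qquad \dot x_l=Fx_l+Bu_l+\xi_l,\qquad v_l=Cx_l,
$$
with $x_l\in\mathbb R^k$ and $u_l,v_l\in\mathbb R^r$. They are interconnected by $u_1=-v_n$ and $u_l=v_{l-1}$ for $l\ge2$. With $G=BC$, the state matrix of the network is
$$
A=I_n\otimes F+Z\otimes G,
$$
where $Z$ is the cyclic shift with one negative entry.

**Definition 1.** Given $\mathfrak c,\gamma>0$, a pair $(F,G)$ of real square matrices of any common order is *admissible* if $A$ is Hurwitz and
$$
\|G\|\le\mathfrak c,\qquad \det(F+\gamma G)=0. \tag{2}
$$
For $1\le r\le\infty$, we denote by $\rho_r^\star(\gamma)$ the infimum of $\rho(A)$ over admissible pairs with $\operatorname{rank}G\le r$.

The first condition in (2) fixes the unit of time. When $F$ is invertible, the second says that the static gain $-CF^{-1}B$ has eigenvalue $1/\gamma$. The identical subsystems of [3] are the case $F=-\mathfrak a$, $G=\mathfrak c$, $\gamma=\mathfrak a/\mathfrak c$. The quadratic law of [3] concerns $\gamma=\cos(\beta/n)$ or $\gamma=\cosh(\beta/n)$ with $\beta$ fixed, so that $|\gamma-1|=\mathcal O(n^{-2})$.

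The matrix $Z$ is orthogonal, and its spectrum is $\mathcal Z_n=\{z:z^n=-1\}$. Therefore
$$
\rho(A)=\sum_{z\in\mathcal Z_n}\rho(A(z)),\qquad A(z):=F+zG. \tag{3}
$$
For $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, we always write
$$
\delta=|1-z|=2\sin(|\theta|/2).
$$
The points of $\mathcal Z_n$ have $|\theta|=m\pi/n$ with $m$ odd, and hence $\delta\ge 2m/n$. To sum over them we use the integral comparison
$$
\sum_{m\ge1}\min\{s,\,t/m^2\}\le2\sqrt{st}\qquad(s,t>0). \tag{4}
$$

Our first goal is to bound $\rho_r^\star(\gamma)$ from below. Our second goal is to construct subsystems that match these bounds.

## III. The Main Result

**Theorem 1.** *Suppose that $|\gamma-1|=o(n^{-3/2})$. There are absolute constants $\kappa_1,\kappa_2>0$ such that the following hold for all sufficiently large $n$.*

*(i) For scalar signals,*
$$
\rho_1^\star(\gamma)=(1+o(1))\,\frac{n^{3/2}}{2\mathfrak c}.
$$

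*(ii) For every finite $r$,*
$$
\kappa_1\,n^{1+\frac1{2r}}\ \le\ \mathfrak c\,\rho_r^\star(\gamma)\ \le\ \kappa_2\,r^4\,n^{1+\frac1{2r}}.
$$

*(iii) With no limit on the number of signals,*
$$
\kappa_1\,n\ln^3n\ \le\ \mathfrak c\,\rho_\infty^\star(\gamma)\ \le\ \mathfrak c\,\rho^\star_{\lceil\ln n\rceil}(\gamma)\ \le\ \kappa_2\,n\ln^3n .
$$
*Moreover, if $\mathfrak c\,\rho^\star_{r_n}(\gamma)=\mathcal O(n\ln^3n)$, then $r_n=\Omega(\ln n)$.*

*Proof.* Dividing $F$ and $G$ by $\mathfrak c$ multiplies $\rho(A)$ by $\mathfrak c$, so we may take $\mathfrak c=1$. For $\gamma=1$, the lower bounds and the last assertion follow from Theorems 2–4, and the upper bounds from Theorems 5 and 6.

Let $(F,G)$ be admissible for $\gamma$, with $\rho=\rho(A)$. The pair $(F+(\gamma-\gamma')G,\,G)$ satisfies (2) for $\gamma'$, and its network matrix $A'$ satisfies $\|A'-A\|\le|\gamma-\gamma'|$. The solution of $PA+A^{\mathrm H}P=-I$ has $\|P\|\le\rho$, so
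$$
PA'+A'^{\mathrm H}P\preceq-\big(1-2|\gamma-\gamma'|\rho\big)I .
$$
By (1), $1/\rho_r^\star(\gamma')\ge1/\rho-2|\gamma-\gamma'|$, this being trivial when the right side is not positive. Optimizing over the pair and exchanging $\gamma$ and $\gamma'$ gives
$$
\left|\frac1{\rho_r^\star(\gamma)}-\frac1{\rho_r^\star(1)}\right|\le2|\gamma-1| .
$$
Since $\rho_r^\star(1)\le\rho_1^\star(1)=\mathcal O(n^{3/2})$, the ratio $\rho_r^\star(\gamma)/\rho_r^\star(1)$ tends to one uniformly in $r$. ∎

In the rest of the paper, $\mathfrak c=\gamma=1$.

## IV. Fundamental Limits for Cyclic Linear Dynamical Networks

We begin with a bound for general stable systems that does not involve the dimension.

**Lemma 1.** *If $X$ is a Hurwitz matrix and $W=-X^{-1}$, then $\mathbf{Re}\,\mathbf{Tr}(W)>0$ and*
$$
\rho(X)\ \ge\ \frac{\|W\|_*^2}{2\,\mathbf{Re}\,\mathbf{Tr}(W)} .
$$

*Proof.* Let $X\Sigma+\Sigma X^{\mathrm H}=-I$, so that $\Sigma\succ0$. Multiplying by $W$ on the left and $W^{\mathrm H}$ on the right gives $WW^{\mathrm H}=W\Sigma+\Sigma W^{\mathrm H}$. Multiplying by $\Sigma^{-1}$ and taking traces, we obtain $\|\Sigma^{-1/2}W\|_F^2=2\,\mathbf{Re}\,\mathbf{Tr}(W)$. The claim follows from $\|W\|_*\le\|\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}W\|_F$. ∎

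**Corollary 1.** *Let $(F,G)$ be admissible with $\operatorname{rank}G\le r$, and let $f(z)=-\mathbf{Tr}(A(z)^{-1})$. Then $f=p/q$, where $p,q$ are real polynomials of degree at most $r$ and $q(1)=0$. For $z\in\mathcal Z_n$, we have $q(z)\ne0$, $\mathbf{Re}f(z)>0$, and*
$$
\rho(A(z))\ \ge\ \frac{\max\{|f(z)|^2,\ \delta^{-2}\}}{2\,\mathbf{Re}f(z)}\ \ge\ \frac1{2\delta}\ \ge\ \frac14 . \tag{5}
$$

*Proof.* The polynomial $\det(sI-F-zG)$ has degree at most $r$ in $z$. Take $q$ and $p$ to be its value and its $s$-derivative at $s=0$. By (2), $q(1)=0$. A unit vector $y\in\ker(F+G)$ satisfies $\|A(z)y\|\le\delta$. Thus $\|A(z)^{-1}\|_*\ge\max\{|f(z)|,1/\delta\}$, and Lemma 1 applies. ∎

### A. One Signal

**Theorem 2.** *Every admissible pair with $\operatorname{rank}G\le1$ satisfies $\rho(A)\ge\frac12n^{3/2}-n$.*

*Proof.* Here $f(z)=f_0+f_1/(1-z)$ with real constants $f_0,f_1$. Since $\mathbf{Re}\,(1-z)^{-1}=\frac12$ on the unit circle, $\mathbf{Re}f$ takes a single value $\tau>0$ on $\mathcal Z_n$. By (5),
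$$
\rho(A(z))\ \ge\ \max\Big\{\frac\tau2,\frac1{2\tau\delta^2}\Big\}=\frac\tau2+\frac1{2\tau\delta^2}-\frac12\min\Big\{\tau,\frac1{\tau\delta^2}\Big\}.
$$
We sum over $\mathcal Z_n$, using the identity $\sum_{z\in\mathcal Z_n}\delta^{-2}=n^2/4$ (the case $\gamma=1$ of [3, Theorem 2]). Together with (4), this gives
$$
\rho(A)\ \ge\ \frac{n\tau}2+\frac{n^2}{8\tau}-\sum_{m\ge1}\min\Big\{\tau,\frac{n^2}{4\tau m^2}\Big\}\ \ge\ \frac{n^{3/2}}2-n.\qquad∎
$$

A first-order subsystem has $\tau=\frac12$. A higher-order subsystem can increase $\tau$ and thereby reduce the variance of the long waves, but it then pays at least $\tau/2$ in every spatial mode.

### B. A Fixed Number of Signals

If $p,q$ are real polynomials of degree at most $d$, then on the unit circle $\mathbf{Re}(p\bar q)$ is a combination of $\cos m\theta$ with $0\le m\le d$. Since $\delta^2=2-2\cos\theta$,
$$
\mathbf{Re}(p\bar q)\ \text{ is a real polynomial of degree at most }d\text{ in }\delta^2. \tag{6}
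$$
This leads to odd rational functions of $\delta$. The next lemma shows that such a function cannot stay nearly constant over many scales.

**Lemma 2.** *Let $\psi(\delta)=\delta\,U(\delta^2)/V(\delta^2)$, where $U,V$ are real polynomials with $\deg U\le d-1$ and $\deg V\le d$. For each $w>0$, the equation $|\psi|=w$ has at most $2d$ positive solutions. For $0<w\le w'$,*
$$
\mu\{\delta>0:\ w\le|\psi(\delta)|\le w'\}\ \le\ 2d\,\big(\ln(w'/w)+2\big).
$$

*Proof.* We may assume that $U\ne0$ and that $U,V$ are coprime. The polynomial $yU(y)^2-w^2V(y)^2$ has degree at most $2d$. It is nonzero because its two terms have degrees of different parity. This proves the first claim.

Put $\varphi(t)=\ln|\psi(e^t)|$ and $E=\{t:\ln w\le\varphi(t)\le\ln w'\}$. Since $\varphi$ takes each value at most $2d$ times,
$$
\int_E|\varphi'|\,dt\le2d\ln(w'/w).
$$
Let $y_l$ range over the at most $2d-1$ complex roots of $UV$, with multiplicity. Then
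$$
\varphi'(t)=1+\sum_l\pm\frac{2e^{2t}}{e^{2t}-y_l}.
$$
If $y_l=0$, the fraction equals $2$. Otherwise it lies within $2/(e^{2|t-t_l|}-1)$ of either $0$ or $2$, where $t_l=\frac12\ln|y_l|$. Thus $\varphi'$ differs from an odd integer by at most the sum of these errors, and
$$
1\ \le\ |\varphi'(t)|+\sum_{l:\,y_l\ne0}\min\Big\{1,\frac2{e^{2|t-t_l|}-1}\Big\}.
$$
Each minimum has integral $\ln(27/4)<2$ over $\mathbb R$. Integrating over $E$ completes the proof. ∎

**Theorem 3.** *Every admissible pair with $\operatorname{rank}G\le r$ satisfies $\rho(A)\ge10^{-3}\,n^{1+1/(2r)}$.*

*Proof.* In Corollary 1, write $q=(1-z)q_1$. On the unit circle, define
$$
\psi(\delta)=\frac{2\,\mathbf{Re}(p\bar q)}{\delta\,(|p|^2+|q_1|^2)} .
$$
By (6) and $q(1)=0$, this function has the form in Lemma 2 with $d=r$. Since $|q|=\delta|q_1|$, we have $|\psi|\le1$ on $(0,2]$ after cancelling common factors. Bounding the maximum in (5) from below by the average gives
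$$
\rho(A(z))\ge\frac1{2\delta\,\psi(\delta)}>0\qquad(z\in\mathcal Z_n). \tag{7}
$$

Let $M=\rho(A)/n$ and $w=1/(4M)$, so that $w\le1$ by (5). The range $\pi/n\le\theta\le\pi$ corresponds to an interval of values of $\delta$ with measure at least $\ln(2n/\pi)$. Let $E$ be its subset on which $|\psi|<w$. By Lemma 2, $E$ consists of at most $2r+1$ intervals, and
$$
\mu(E)\ge\ln(2n/\pi)-2r\ln(4M)-4r .
$$

For an upper bound, cover $[\pi/n,\pi]$ by the cells $[\theta_j,\theta_{j+1})$, where $\theta_j=(2j+1)\pi/n$. Since $d\delta/\delta\le d\theta/\theta$, a cell contributes at most $\min\{\ln3,\,2\pi/(n\theta_j)\}$ to $\mu(E)$. Each interval of $E$ meets at most one cell whose left endpoint it does not contain. At a left endpoint that belongs to $E$, inequality (7) gives $1/\theta_j\le2w\,\rho(A(e^{\mathrm i\theta_j}))$. Hence, by (3),
$$
\mu(E)\le(2r+1)\ln3+4\pi wM\le3r\ln3+\pi .
$$
The two estimates give $\ln n\le2r\ln(4M)+11r$. The claim follows because $4e^{11/2}<10^3$. ∎

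**Remark 1.** If $(F,G)$ does not depend on $n$, then $\psi$ is a fixed odd rational function that is bounded near zero, so $\psi(\delta)=\mathcal O(\delta)$. By (7) at $\theta=\pi/n$, we get $\rho(A)=\Omega(n^2)$ along all sizes for which the network is stable. At $\gamma=1$, any improvement on the quadratic law therefore requires tuning to the network size.

### C. Arbitrarily Many Signals

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that every admissible pair satisfies $\rho(A)\ge\kappa\,n\ln^3n$. Any sequence of admissible pairs with $\rho(A)=\mathcal O(n\ln^3n)$ has $\operatorname{rank}G=\Omega(\ln n)$.*

*Proof.* Let $M=\rho(A)/n$. Since $M\ge\frac14$, it suffices to treat large $n$, and we may assume that $M\le\sqrt n$. Put
$$
\eta=20/\sqrt n,\qquad L=\ln(1/\eta),\qquad \tilde A(z)=A(z)-\eta I .
$$

*Step 1: Extension to the unit disk.* Let $|z|=1$, and let $z_0$ be a nearest point of $\mathcal Z_n$, so that $|z-z_0|\le\pi/n$. For $\mathbf{Re}\,s\ge0$, the Cauchy–Schwarz inequality gives
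$$
\|(sI-\tilde A(z_0))^{-1}\|\le\int_0^\infty e^{-\eta t}\|e^{A(z_0)t}\|\,dt\le\sqrt{\frac{nM}{2\eta}}\le\frac n{2\pi}.
$$
By a Neumann series, $sI-\tilde A(z)$ is invertible, and the Frobenius norm of its inverse is at most twice the corresponding norm at $z_0$. Thus $\tilde A(z)$ is Hurwitz, and Parseval's identity gives $\rho(\tilde A(z))\le4\rho(\tilde A(z_0))\le4\rho(A(z_0))$. Consequently,
$$
\int_{-\pi}^{\pi}\rho(\tilde A(e^{\mathrm i\theta}))\,d\theta\le8\pi M. \tag{8}
$$
The function $\|e^{\tilde A(z)t}\|_F^2$ is subharmonic in $z$, so inside the disk it is bounded by its Poisson integral. Integrating in $t$ shows that $\tilde A(z)$ is Hurwitz for all $|z|\le1$. Hence $\tilde f(z)=-\mathbf{Tr}(\tilde A(z)^{-1})$ is analytic, with positive real part, on a neighborhood of the closed disk.

*Step 2: Level sets.* On the upper unit semicircle, define the continuous functions
$$
\nu(\delta)=\delta\,\mathbf{Re}\tilde f(z),\qquad \sigma(\delta)=\delta\,\|\tilde A(z)^{-1}\|_* .
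$$
Lemma 1, inequality (8), conjugate symmetry, and $d\delta\le d\theta$ give $\int_\eta^1(\sigma^2/\nu)\,d\mu\le8\pi M$. Let $\Lambda=16\pi M/L$. By Markov's inequality, $\sigma^2\le\Lambda\nu$ on a subset of $[\eta,1]$ of measure at least $L/2$. Therefore
$$
\frac L2\le\sum_{j\in\mathbb Z}\mu(E_j), \tag{9}
$$
where
$$
E_j=\{\delta\in[\eta,1]:\ 2^j\le\nu\le2^{j+1},\ \sigma\le K_j\},\qquad K_j=\sqrt{2^{j+1}\Lambda}.
$$
In the next two steps, we fix $j$ and write $E=E_j$, $w=2^j$, and $K=K_j$.

*Step 3: Large values of $\nu$.* Let
$$
h(z)=\frac{1-z}{(1-z)\tilde f(z)+K(1+z)} .
$$
For $|z|\le1$ with $z\ne1$, the function $1/h=\tilde f+K\frac{1+z}{1-z}$ has positive real part. At $z=1$ the denominator of $h$ equals $2K$. So $h$ is analytic near the closed disk, with real Taylor coefficients $h_m$, and $h(1)=0$, $h'(1)=-1/(2K)$.

On the circle, $\mathbf{Re}\,h=\sum_m h_m(\cos m\theta-1)$, and also $\mathbf{Re}\,h=|h|^2\,\mathbf{Re}\tilde f$. Fejér's identity $\int_0^\pi(1-\cos m\theta)\,\delta^{-2}d\theta=\pi m/2$ now yields
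$$
\int_0^\pi\frac{\mathbf{Re}\tilde f\ d\theta}{|(1-z)\tilde f+K(1+z)|^2}=-\frac\pi2h'(1)=\frac\pi{4K}.
$$
On $E$ the denominator is at most $9K^2$. Hence $w\,\mu(E)\le\int_E\mathbf{Re}\tilde f\,d\delta\le9\pi K/4$, and
$$
\mu(E_j)\le8\sqrt{2\Lambda}\ 2^{-j/2}. \tag{10}
$$

*Step 4: Small values of $\nu$.* Suppose that $j\le0$ and $E\ne\emptyset$, and let $\delta_1=\max E$. We show that on most of $E$, the function $\nu$ is close to an odd rational function of degree $\mathcal O(K)$.

Take a real singular value decomposition $-\tilde A(1)=U_1DU_2^{\mathrm T}$, with singular values $s_1\le s_2\le\cdots$. Since $F+G$ is singular, $s_1\le\eta$. The singular values of $\tilde A(z)$ are at most $s_l+\delta$, so
$$
\sum_l\frac{\delta_1}{s_l+\delta_1}\le\sigma(\delta_1)\le K .
$$
Let $m$ be the number of indices with $s_l\le\delta_1$. It follows that
$$
1\le m\le2K,\qquad \sum_{l>m}1/s_l\le2K/\delta_1 .
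$$
Partition $N(z)=-U_1^{\mathrm T}\tilde A(z)U_2=D+(1-z)U_1^{\mathrm T}GU_2$ after its first $m$ rows and columns. The second block may be empty.

Consider $\delta\in E$ with $\varepsilon:=\delta/\delta_1\le w/(48K^2)$. Since $w\le1$ and $K\ge\frac12$, both $\varepsilon$ and $2K\varepsilon$ are at most $\frac12$. The matrix $Y=N_{22}^{-1}$ therefore exists, and
$$
\|N_{12}\|,\ \|N_{21}\|\le\delta,\qquad\|Y\|\le2/\delta_1,\qquad\|Y\|_*\le4K/\delta_1 .
$$
With $\Delta=N_{12}YN_{21}$ and $X=(N_{11}-\Delta)^{-1}$, the block inversion formula reads
$$
N^{-1}=\begin{bmatrix}X&-XN_{12}Y\\-YN_{21}X&Y+YN_{21}XN_{12}Y\end{bmatrix}.
$$
Here $\|X\|_*\le\|N^{-1}\|_*\le K/\delta$, so $\|X\Delta\|\le2K\varepsilon$. Thus $N_{11}^{-1}=(I+X\Delta)^{-1}X$ exists, and $\delta\|N_{11}^{-1}-X\|_*\le4K^2\varepsilon$. Adding the bounds for the four blocks, we get
$$
\delta\,\big\|N^{-1}-\mathbf{diag}[N_{11}^{-1},0]\big\|_*\le4K^2\varepsilon+8K\varepsilon+4K\varepsilon^2\le24K^2\varepsilon\le\frac w2 .
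$$

The function $\hat f(z)=\mathbf{Tr}\big(U_2\,\mathbf{diag}[N_{11}^{-1},0]\,U_1^{\mathrm T}\big)$ is a ratio of real polynomials of degree at most $m$. By (6), $\delta\,\mathbf{Re}\hat f$ has the form in Lemma 2 with $d=m+1\le4K$. At the points under consideration, it is within $w/2$ of $\nu$ and so lies in $[w/2,5w/2]$. These points therefore have measure at most $8K(\ln5+2)\le29K$. The remaining points of $E$ have measure at most $\ln(48K^2/w)=\ln(96\Lambda)$. Hence
$$
\mu(E_j)\le29\sqrt{2\Lambda}\ 2^{j/2}+\ln(96\Lambda). \tag{11}
$$

*Step 5: Summation.* A nonempty $E_j$ has $K_j\ge\frac12$. Thus there is no nonempty level with $j\le0$ when $\Lambda<\frac18$, and there are at most $1+\log_2(8\Lambda)$ such levels otherwise. In (9), use (10) for $j\ge1$ and (11) for $j\le0$. This gives $L=\mathcal O(\sqrt\Lambda)$ with an absolute constant. Since $\Lambda=16\pi M/L$, we conclude that $M=\Omega(L^3)=\Omega(\ln^3n)$.

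Finally, suppose that $M=\mathcal O(\ln^3n)$, so that $\Lambda=\mathcal O(L^2)$. By (10) and (11), there is a $j_0$, independent of $n$, such that the levels with $|j|>j_0$ contribute at most $L/4$ to (9) for large $n$. If $\operatorname{rank}G=r$, then $\tilde f$ has degree at most $r$, so Lemma 2 applies to $\nu$ itself with $d=r+1$. It gives $\mu(E_j)\le6(r+1)$ for every $j$. Hence $L/4\le6(2j_0+1)(r+1)$, and $r=\Omega(\ln n)$. ∎

## V. Networks That Attain the Limits

### A. A Subsystem of Order $r+1$

Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$, and let
$$
J=\sum_{l=1}^r\sqrt l\,\big(e_le_{l-1}^{\mathrm T}+e_{l-1}e_l^{\mathrm T}\big),\qquad\lambda=\|J\|\le2\sqrt r .
$$
This is the Jacobi matrix of the Hermite polynomials. Put $R=n^{1/(2r)}$, $\epsilon_0=0$, and $\epsilon_l=R^{2l-1}/n$ for $1\le l\le r$. Define
$$
G=\tfrac12\big(I+J/\lambda\big),\qquad\Gamma=\mathbf{diag}[\epsilon_0,\dots,\epsilon_r],\qquad F=-G-\Gamma. \tag{12}
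$$

**Theorem 5.** *The pair (12) is admissible, $\operatorname{rank}G\le r$, and, with an absolute constant,*
$$
\rho(A)=\mathcal O\Big(r^2\big(r+\min\{r^2,\ln n\}\big)\,n^{1+\frac1{2r}}\Big).
$$
*In particular, $\rho(A)=\mathcal O(n\ln^3n)$ for $r=\lceil\ln n\rceil$.*

*Proof.* The spectrum of $J$ is symmetric about zero. Hence $0\preceq G\preceq I$ and $G$ is singular. The matrix $F+G=-\Gamma$ is also singular, so (2) holds. By conjugate symmetry, it suffices to treat the points of $\mathcal Z_n$ with $0<\theta\le\pi$. There
$$
A(z)=-H+\mathrm i\omega G,\qquad H=\Gamma+(1-\cos\theta)G,\qquad\omega=\sin\theta .
$$

*Step 1: A commutator estimate.* For $1\le j\le r$, let
$$
S_j=\sum_{l=1}^j\sqrt l\,\big(e_le_{l-1}^{\mathrm T}-e_{l-1}e_l^{\mathrm T}\big),\qquad\|S_j\|\le2\sqrt r .
$$
For $y\in\mathbb C^{r+1}$, with $y_{r+1}=0$, direct multiplication gives
$$
y^{\mathrm H}[J,S_j]y=2\|y\|^2-2\sum_{l\ge j}|y_l|^2-2j|y_j|^2+2\sqrt{j(j+1)}\ \mathbf{Re}(\bar y_{j-1}y_{j+1}).
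$$
Write $\mathcal D=y^{\mathrm H}\Gamma y$, so that $\sum_{l\ge j}|y_l|^2\le\mathcal D/\epsilon_j$. For $2\le j<r$, the identity $\epsilon_j^2=\epsilon_{j-1}\epsilon_{j+1}$ gives $2|y_{j-1}y_{j+1}|\le\mathcal D/\epsilon_j$. For $j=1$, use $2\sqrt2|y_0y_2|\le|y_0|^2+2|y_2|^2$. For $j=r$, the cross term vanishes. In every case,
$$
y^{\mathrm H}[J,S_j]y\ \ge\ \|y\|^2-6r\,\mathcal D/\epsilon_j. \tag{13}
$$

*Step 2: The range $\pi/2<\theta\le\pi$.* Since $[J,S_r]=2\lambda[G,S_r]$ and $\|Gy\|^2\le y^{\mathrm H}Gy$,
$$
y^{\mathrm H}[J,S_r]y\le16r\|y\|\,\|Gy\|\le\tfrac14\|y\|^2+256r^2\,y^{\mathrm H}Gy .
$$
Together with (13) and $\epsilon_r=1/R$, this shows that $H\succeq\Gamma+G\succeq\frac{3}{1024\,r^2R}I$. By (1) with $P=I$, the matrix $A(z)$ is Hurwitz and $\rho(A(z))=\mathcal O(r^3R)$.

*Step 3: The range $0<\theta\le\pi/2$.* Here $1/n\le\omega\le1$, so we can choose $j\in\{1,\dots,r\}$ with $\epsilon_j/R\le\omega\le\epsilon_jR$. Set
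$$
\Pi=-\frac{2\mathrm i\lambda}\omega S_j,\qquad b=\min\Big\{\frac{r^2\epsilon_j}{\omega^2},\frac{rR}\omega\Big\},\qquad\alpha=136\Big(r^2+\frac r{\epsilon_j}+b\Big),
$$
and let $P=\alpha I+\Pi$. The matrix $\Pi$ is Hermitian, with zero trace and $\|\Pi\|\le8r/\omega$. Since $r/\epsilon_j+b\ge r/\omega$, we have $P\succ0$. Moreover,
$$
-\big(PA(z)+A(z)^{\mathrm H}P\big)=2\alpha H+[J,S_j]+(1-\cos\theta)\{\Pi,G\}+\{\Pi,\Gamma\}. \tag{14}
$$
Because $1-\cos\theta\le\omega^2$,
$$
(1-\cos\theta)\,|y^{\mathrm H}\{\Pi,G\}y|\le16r\|y\|\sqrt{y^{\mathrm H}Hy}\le\tfrac14\|y\|^2+256r^2\,y^{\mathrm H}Hy .
$$

We bound the last term of (14) in two ways. First, $\Pi$ involves only the coordinates $0,\dots,j$, so
$$
|y^{\mathrm H}\{\Pi,\Gamma\}y|\le\frac{16r}\omega\|y\|\sqrt{\epsilon_j\mathcal D}\le\tfrac14\|y\|^2+256\frac{r^2\epsilon_j}{\omega^2}\mathcal D .
$$
Second, estimating entry by entry,
$$
|y^{\mathrm H}\{\Pi,\Gamma\}y|\le\frac{16\sqrt r}\omega\sum_{l=1}^j\sqrt l\,\epsilon_l\,|y_ly_{l-1}| .
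$$
For $l\ge2$ we have $\epsilon_l=R\sqrt{\epsilon_l\epsilon_{l-1}}$, so these terms total at most $16rR\,\mathcal D/\omega$. Since $\epsilon_1\le R\omega$, the term $l=1$ is at most $\frac14|y_0|^2+256rR\,\mathcal D/\omega$. Taking the better of the two bounds,
$$
|y^{\mathrm H}\{\Pi,\Gamma\}y|\le\tfrac14\|y\|^2+272\,b\,\mathcal D .
$$
By these estimates, (13), and $\mathcal D\le y^{\mathrm H}Hy$, the matrix (14) is at least $\frac12I$. By (1), $A(z)$ is Hurwitz and $\rho(A(z))\le2(r+1)\alpha$.

*Step 4: Summation.* For $\theta=m\pi/n\le\pi/2$, we have $\omega\ge2m/n$. At most $n\epsilon_jR$ of these points are assigned to a given $j$. By (4), the sum of $\omega^{-2}$ over those points is at most $nR/\epsilon_j$. The sum of $1/\omega$ over all the points is $\mathcal O(n\ln n)$. Therefore
$$
\sum\frac r{\epsilon_j}\le r^2Rn,\qquad\sum b=\mathcal O\big(rRn\min\{r^2,\ln n\}\big).
$$
Substituting into (3) and adding the contribution of Step 2 proves the theorem. ∎

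**Remark 2.** Step 2 also shows that $F$ is negative definite, and (12) gives $\|F\|\le2$. The upper bounds in Theorem 1(ii) and (iii) therefore need neither unstable subsystems nor large internal rates.

### B. The Leading Constant for One Signal

The constant in Theorem 2 is approached by two fast stages and one slow reservoir. Let $a=n^{1/8}$, $w=n^{-1/16}$, $\epsilon=2n^{-1/2}$, and
$$
F=\begin{bmatrix}-a&0&0\\a^2&-a(1+\epsilon w)&a\epsilon\sqrt w\\0&\epsilon\sqrt w&-\epsilon\end{bmatrix},\qquad G=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix}. \tag{15}
$$

**Theorem 6.** *The pair (15) is admissible, and $\rho(A)\le(\frac12+o(1))\,n^{3/2}$.*

*Proof.* We have $\det(sI-A(z))=a^2(s+\epsilon)(g(s)-z)$, where
$$
g(s)=\Big(1+\frac sa\Big)\Big(1+\frac sa+\frac{w\epsilon s}{s+\epsilon}\Big).
$$
Here $g(0)=1$, and $|g(s)|>1$ at every other point of the closed right half-plane. So $A(1)$ is singular and $A(z)$ is Hurwitz on $\mathcal Z_n$, which proves admissibility.

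Let $\omega$ now denote temporal frequency, and put $\chi=\omega^2/(\omega^2+\epsilon^2)$. At $s=\mathrm i\omega$, the second factor of $g$ has real part $1+w\epsilon\chi$ and imaginary part of modulus at least $|\omega|/a$. Thus
$$
|g(\mathrm i\omega)|^2-1\ \ge\ 2w\epsilon\chi+\frac{\omega^2(a^2+\omega^2)}{a^4}. \tag{16}
$$
For a nonnegative function $\varphi$ of $\omega$, write
$$
\langle\varphi\rangle=\sum_{z\in\mathcal Z_n}\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(\omega)\,d\omega}{|g(\mathrm i\omega)-z|^2}.
$$
The function $\sum_{z\in\mathcal Z_n}\frac{g+z}{g-z}=n\frac{g^n-1}{g^n+1}$ is bounded and analytic in the right half-plane, and its real part is $\sum_z\frac{|g|^2-1}{|g-z|^2}$. For $t>0$, Poisson's formula gives
$$
\Big\langle\frac{|g|^2-1}{\omega^2+t^2}\Big\rangle=\frac n{2t}\,\frac{g(t)^n-1}{g(t)^n+1}\le\frac n{2t}. \tag{17}
$$
By monotone convergence, the left side at $t=0$ equals $n^2g'(0)/4$, where $g'(0)=w+2/a$. Combining (16) with (17) at $t=0$, $t=a\sqrt{2w\epsilon}$, and $t=a$, respectively, we obtain
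$$
\langle1-\chi\rangle\le\frac{\epsilon n^2}8\Big(1+\frac2{aw}\Big),\qquad\langle\chi\rangle\le\frac{na}{2\sqrt{2w\epsilon}},\qquad\Big\langle\frac{\omega^2}{a^4}\Big\rangle\le\frac n{2a}.
$$
The middle term is $\mathcal O(n^{45/32})$, so $\langle1\rangle\le(\frac14+o(1))\,n^{3/2}$.

In the mode $z$, the Laplace transforms of the three states $y_l$ and of their disturbances $\zeta_l$ satisfy
$$
y_2=\frac1{g-z}\Big[\zeta_1+\Big(1+\frac sa\Big)\Big(\frac{\zeta_2}a+\frac{\epsilon\sqrt w}{s+\epsilon}\zeta_3\Big)\Big],\qquad y_1=\frac{zy_2+\zeta_1}{s+a},\qquad y_3=\frac{\epsilon\sqrt w\,y_2+\zeta_3}{s+\epsilon}.
$$
Let $V_l$ be the variance of $y_l$ summed over $\mathcal Z_n$. For large $n$ we have $\epsilon\le a$, and hence
$$
V_2\le(1+a^{-2}+w)\langle1\rangle+\langle\omega^2/a^4\rangle\le\big(\tfrac14+o(1)\big)n^{3/2}.
$$
The triangle inequality gives
$$
\sqrt{V_1}\le\frac{\sqrt{V_2}}a+\sqrt{\frac n{2a}},\qquad\sqrt{V_3}\le\sqrt{wV_2}+\sqrt{\frac n{2\epsilon}}.
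$$
Therefore $V_1=o(n^{3/2})$ and $V_3\le(\frac14+o(1))\,n^{3/2}$. Since $\rho(A)=V_1+V_2+V_3$, the proof is complete. ∎

## VI. Conclusion

We have determined how far the quadratic law for cyclic networks can be improved by identical, size-tuned subsystems of arbitrary order, under bounded coupling, static gain near one, and noise on every state. With scalar signals, the optimal total variance is asymptotic to $n^{3/2}/(2\mathfrak c)$, and three states per subsystem suffice. With a fixed number $r$ of signals, the optimal exponent is $1+1/(2r)$, and $r+1$ states suffice. Without a limit on the signals, the optimum has order $n\ln^3n/\mathfrak c$. We have not determined the leading constants for $r\ge2$, nor the exact dependence on $r$ of the prefactor in Theorem 1(ii).
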